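# How much can the ideal forecast lose when outcomes are observed with noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the forecaster sees the outcomes, the ideal forecast almost surely minimizes the long term average of a bounded proper score, without any stationarity. This can fail when only noisy measurements are available. We determine the extent of the failure for an arbitrary signal measured through a memoryless channel.

Suppose that the outcome space is compact and that the channel and the proper score are continuous. Then the worst-case long term excess in average score of the ideal forecast equals the largest divergence between two distributions that the channel does not distinguish. For kernel scores, we obtain the exact almost sure order of the worst-case excess in terms of a Hellinger modulus. For the CRPS on $[0,1]$, this order is $(\log\log n/n)^{1/3}$ with Laplace noise and $\log\log n/\log n$ with Gaussian noise. In the Gaussian case, no smaller order holds for all stationary mixing signals either. For unbounded signals, under a moment condition on the forecasts, Gaussian noise gives the order $(\log n)^{-1/2}$.

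**Keywords:** dynamic probabilistic forecast; scoring rules; measurement error; pathwise optimality; Hellinger distance.

## 1 Introduction

Proper scoring rules reward the correct forecast in expectation (Gneiting and Raftery, 2007), but forecasters are ranked along a single trajectory. Modeste, Dombry and Fougères, hereafter MDF, justify this practice without stationarity. Their Theorem 1 states that, under a variance condition, the ideal forecast minimizes the long term averaged score almost surely. Algoet (1994) gives a related result for general decisions.

The martingale proof of MDF uses that a score difference is known to the forecaster once the lead time has elapsed. This holds when outcomes are observed. It is not implied by their Model 1, and it fails in their Example 2, where the outcome is measured with Gaussian error. Without it the conclusion can be false, as Example 1 below recalls. We ask how much of the theorem survives measurement error.

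Pathwise optimality under partial information was studied by Weissman and Merhav (2004) for binary signals, and by Nobel (2003) for squared loss with additive noise. The closest general work is van Handel (2014). It treats stationary ergodic systems with arbitrary observations and gives sufficient conditions based on conditional mixing. We restrict the observations to include a memoryless measurement of the outcome, and assume nothing about the dynamics of the signal. In this setting we obtain a necessary and sufficient condition, together with matching upper and lower bounds on the rate.

Section 2 introduces the model. Section 3 concerns continuous scores and channels on compact spaces. Theorem 1 computes the worst long term loss of the ideal forecast. Theorem 2 bounds the cumulative loss and shows that, for kernel scores, the bound is sharp up to a constant for every such channel. Section 4 gives explicit rates for additive noise, including unbounded and stationary signals. The proofs are in Section 5.

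Several tools are borrowed.

- Estimating a loss from noisy outcomes appears in Weissman and Merhav (2001). The density argument behind Theorem 1(iii) is the observability argument of van Handel (2009).
- Hellinger moduli and their duals come from functional estimation (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). See also Foster et al. (2022) for online decisions. Here the dual variable is used to link supermartingales in two different filtrations.
- Growing blocks governed by hidden coins are used by Garrabrant et al. (2016) for delayed feedback.
- The Fourier and moment-matching estimates are standard in deconvolution, where the same logarithmic orders arise as estimation rates (J. Fan, 1991; Dedecker and Michel, 2013; Wu and Yang, 2020). In our problem the forecaster knows the law of the whole process.

## 2 Dynamic forecasts with measurement error

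### 2.1 Mathematical model

Let $\mathcal Y$ and $\mathcal X$ be Polish spaces. A *channel* is a Markov kernel $K$ from $\mathcal Y$ to $\mathcal X$. We write $\mu f=\int f\,d\mu$ and $K\varphi(y)=\int\varphi(x)K(y,dx)$. The law of the measurement when the outcome has law $P$ is denoted by $PK$. The channel is *injective* if $PK=QK$ implies $P=Q$. A lead time $T\ge1$ is fixed throughout.

**Model 1.** On a probability space with a filtration $(\mathcal G_n)_{n\ge0}$, we are given:

- an adapted $\mathcal Y$-valued signal $(Y_n)$;
- adapted $\mathcal X$-valued measurements $(X_n)$ such that, for $n\geq 1$,
$$\mathcal L\big(X_n\mid \mathcal G_{n-1}\vee\sigma(Y_n)\big)=K(Y_n,\cdot);\tag{1}$$
- a filtration $\mathcal F_n\subset\mathcal G_n$ to which $(X_n)$ is adapted;
- a $\mathcal P(\mathcal Y)$-valued forecast $(F_n)$ adapted to $(\mathcal F_n)$.

Any such choice is called an *instance*. The signal may depend on past measurements, and $\mathcal F_n$ may contain side information. The *ideal forecast* is $F_n^*=\mathcal L(Y_{n+T}\mid\mathcal F_n)$. By (1),
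$$\mathcal L(X_{n+T}\mid\mathcal F_n)=F_n^*K.\tag{2}$$

### 2.2 Examples

**Example 1.** Suppose that the measurements are constant, that $\mathcal F_n$ is trivial, and that all the $Y_n$ equal the same fair coin. The ideal forecast has Brier score $1/4$ at every step. With probability $1/2$, the forecast $\delta_1$ has score $0$ at every step. Yet the variance condition (6) of MDF holds, since all its terms vanish. This is a variant of an example of Weissman and Merhav; see van Handel (2014, Example 1.2).

**Example 2.** For additive noise on $\mathbb R^d$, $PK=P*\nu$. If $\mathcal Y$ is compact, this channel is injective for every noise law $\nu$. Indeed, the characteristic function $\hat\nu$ does not vanish near $0$, and $\hat P-\hat Q$ is analytic.

**Example 3.** Let $\mathcal Y=[0,1]$ and let $K(y,\cdot)$ be Bernoulli with parameter $y$. Then $PK=QK$ exactly when $P$ and $Q$ have the same mean.

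## 3 Scoring rules under measurement error

### 3.1 Background on scoring rules

For a proper scoring rule $S$, write
$$D(P,Q)=\mathbf{div}_S(P,Q)=\int\big(S(P,y)-S(Q,y)\big)\,dQ(y)\ge0.$$

A *kernel score* is associated with a continuous, conditionally negative definite kernel $\rho$ vanishing on the diagonal. By Schoenberg (1938), $\rho(x,y)=\|\Phi(x)-\Phi(y)\|^2$ for a continuous map $\Phi$ into a Hilbert space. With $\mu_P=\int\Phi\,dP$,
$$S(P,y)=\int\rho(x,y)\,dP(x)-\frac12\iint\rho\,dP\,dP=\|\mu_P-\Phi(y)\|^2,\qquad D(P,Q)=\|\mu_P-\mu_Q\|^2.\tag{3}$$
The Energy Score corresponds to $\rho(x,y)=\|x-y\|_2^\alpha$ on $\mathbb R^d$, with $0<\alpha<2$. The CRPS is the case $d=\alpha=1$. Székely (2003) showed that
$$D(P,Q)=c_{d,\alpha}\int_{\mathbb R^d}\frac{|\hat P(\xi)-\hat Q(\xi)|^2}{\|\xi\|^{d+\alpha}}\,d\xi,\qquad c_{d,\alpha}>0.\tag{4}$$

The Hellinger distance is normalized by $h^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$, so that
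$$h^2(\mu,\nu)\le\tfrac12\|\mu-\nu\|_1\le\sqrt2\,h(\mu,\nu).\tag{5}$$

Our object is the cumulative loss of the ideal forecast against its competitor, both being scored on the true outcomes:
$$R_n=\sum_{i=1}^n g_i(Y_{i+T}),\qquad g_i=S(F_i^*,\cdot)-S(F_i,\cdot).$$
The optimality statement of MDF reads $\limsup R_n/n\le0$ a.s.

### 3.2 Asymptotic results

This section uses the following assumption.

**(C)** The space $\mathcal Y$ is compact, the map $y\mapsto K(y,\cdot)$ is weakly continuous, and $S$ is proper and jointly continuous on $\mathcal P(\mathcal Y)\times\mathcal Y$, where $\mathcal P(\mathcal Y)$ has the weak topology.

Every kernel score on a compact space satisfies the last requirement.

**Theorem 1.** *Assume (C), and let*
$$\Gamma=\max\{D(P,Q):PK=QK\}.$$

*(i) In every instance, $\limsup R_n/n\le\Gamma$ a.s.*

*(ii) There is an instance, with a constant forecast $(F_n)$, in which $\limsup R_n/n=\Gamma$ a.s.*

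*(iii) If $K$ is injective, then in every instance*
$$\frac1n\Big(R_n+\sum_{i=1}^nD(F_i,F_i^*)\Big)\to0\quad a.s.$$

For a strictly proper score satisfying (C), the ideal forecast is therefore optimal for all signals if and only if the channel is injective. In that case, (iii) gives both conclusions of Theorem 1 of MDF.

For the CRPS in Example 3, $\Gamma=1/4$. Indeed, the difference of two distribution functions with equal means has integral zero and oscillation at most one. Its squared $L^2[0,1]$ norm is thus at most $1/4$, and the pair $\delta_{1/2}$, $(\delta_0+\delta_1)/2$ gives equality.

The upper bound comes from an inequality that is uniform in time.

**Proposition 1.** *Assume (C). Suppose that $a,\lambda\ge0$ satisfy*
$$D(P,Q)\le a+\lambda h^2(PK,QK)\qquad\text{for all }P,Q.\tag{6}$$
*Then, in every instance and for every $x>0$,*
$$\mathbb P\Big(\exists n\geq 1:\ R_n>na+\frac{(T+1)\lambda x}{2}\Big)\le(T+1)e^{-x}.$$

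To describe the rate, define for $s>0$
$$V(s)=\sup_{P,Q}\ D(P,Q)\,\min\Big\{s,\frac1{h^2(PK,QK)}\Big\},\tag{7}$$
with $1/0=\infty$. About $1/h^2$ measurements are needed to tell $P$ from $Q$. Thus $V(s)$ is the largest loss that can accumulate, in at most $s$ steps, before such a confusion is detected. Set
$$L_n=\log\log\big(V(n)+e^e\big),\qquad r_n=L_n\,V(n/L_n).\tag{8}$$

**Theorem 2.** *Assume (C).*

*(i) If $V$ is bounded, then $\sup_nR_n<\infty$ a.s. in every instance.*

*(ii) If $V$ is unbounded, then in every instance*
$$\limsup_{n\to\infty}R_n/r_n\le2T+3\quad a.s.$$

*(iii) If $V$ is unbounded and $S$ is a kernel score, there is an instance with a deterministic forecast $(F_n)$ such that*
$$\limsup_{n\to\infty}R_n/r_n\ge1/40\quad a.s.$$

In particular, for a kernel score, $\sup_n R_n$ is a.s. finite in all instances if and only if $D(P,Q)\le\lambda h^2(PK,QK)$ for some $\lambda$ and all $P,Q$.

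The competitor in (iii) uses no measurement at all. Its advantage occurs infinitely often on almost every path, although $\mathbb ER_n\le0$ for every $n$. The constants are not optimized, and we do not claim (iii) for general proper scores.

## 4 Application to additive noise

Gaussian noise means $\nu=\mathcal N(0,\tau^2I_d)$. Laplace noise has density $e^{-|x|/\tau}/(2\tau)$ on $\mathbb R$. In both cases $\tau>0$ is fixed.

### 4.1 Bounded signals

**Theorem 3.** *The following estimates hold as $n\to\infty$, with constants depending only on $d,\alpha,\tau$.*

*(i) For the Energy Score on $[0,1]^d$ with Gaussian noise,*
$$\frac{r_n}{n}\asymp\Big(\frac{\log\log n}{\log n}\Big)^{\alpha}.$$

*(ii) For the CRPS on $[0,1]$ with Laplace noise,*
$$\frac{r_n}{n}\asymp\Big(\frac{\log\log n}{n}\Big)^{1/3}.$$

By Theorem 2, these are the exact worst-case almost sure orders of $R_n/n$. Without noise, (3) and (5) give $D\le\lambda h^2$, so that $R_n/n\le O(1/n)$. An arbitrarily small Gaussian error turns this into a logarithmic rate.

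### 4.2 Unbounded signals

The next result combines the measurement error of Example 2 of MDF with the moment condition of their Proposition 3. Put $M_i=\int\|y\|\,d(F_i+F_i^*)(y)$.

**Theorem 4.** *Consider the Energy Score with $\alpha=1$ on $\mathcal Y=\mathbb R^d$, with Gaussian noise. There are a constant $C_d$ and an absolute constant $c>0$ with the following properties.*

*(i) In every instance such that $\sum_{i\le n}M_i^2$ is finite and $O(n)$ a.s.,*
$$\limsup_{n\to\infty}\frac{\sqrt{\log n}}{n}\,\Big|R_n+\sum_{i=1}^nD(F_i,F_i^*)\Big|\le C_d\,\tau\quad a.s.$$

*(ii) There is an instance with a deterministic forecast and $M_i\le2$ for all $i$, such that*
$$\limsup_{n\to\infty}\frac{\sqrt{\log n}}{n}\,R_n\ge c\,\tau\quad a.s.$$

Both conclusions of Theorem 1 of MDF therefore hold in this setting, and the error term $(\log n)^{-1/2}$ cannot be improved.

### 4.3 Stationary signals

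The preceding lower bounds use nonstationary signals. Stationarity does not restore a faster rate, even when the forecaster knows the infinite past.

**Theorem 5.** *Consider the CRPS on $[0,1]$ with Gaussian noise, and let $\eta_n>0$ tend to zero. There are a stationary mixing signal $(Y_n)_{n\in\mathbb Z}$, independent of the noise, and a forecast adapted to $\mathcal F_n=\sigma(X_j;j\le n)$, such that*
$$\limsup_{n\to\infty}\frac{R_n}{\eta_n r_n}=\infty\quad a.s.$$

Mixing is meant in the sense of ergodic theory. The competing forecast is not required to be stationary.

## 5 Proofs

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^x$ with probability at most $e^{-x}$.

### 5.1 Proofs for Section 3

Recall the classical formula
$$h^2(\mu,\nu)=\sup_{\varphi\in C_b(\mathcal X)}\tfrac12\big\{\mu(1-e^{\varphi})+\nu(1-e^{-\varphi})\big\}.\tag{9}$$
To check it, let $p,q$ be densities with respect to $\mu+\nu$. We have $pe^\varphi+qe^{-\varphi}\ge2\sqrt{pq}$, and equality is approached by truncations of $\frac12\log(q/p)$. Each truncation is an almost everywhere limit of uniformly bounded continuous functions.

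Under (C), the map $P\mapsto S(P,\cdot)$ is continuous into $C(\mathcal Y)$, so $D$ is continuous. By (9), $(P,Q)\mapsto h^2(PK,QK)$ is lower semicontinuous. In particular, the maximum defining $\Gamma$ exists.

**Proof of Proposition 1.** Fix $\eta>0$. Given $P,F\in\mathcal P(\mathcal Y)$, let $g=S(P,\cdot)-S(F,\cdot)$ and
$$\Psi(Q,\varphi)=Qg+\frac\lambda2\big\{PK(e^\varphi-1)+QK(e^{-\varphi}-1)\big\}.$$
Since $Qg=D(P,Q)-D(F,Q)\le D(P,Q)$, (6) and (9) give $\inf_\varphi\Psi(Q,\varphi)\le a$ for every $Q$.

The function $\Psi$ is convex in $\varphi\in C_b(\mathcal X)$. It is continuous and affine in $Q$, which ranges over a compact convex set. The minimax theorem (K. Fan, 1953) therefore gives $\inf_\varphi\max_Q\Psi=\max_Q\inf_\varphi\Psi\le a$. Hence some $\varphi$ satisfies
$$\max_{y}\Big[g(y)+\frac\lambda2\big\{PK(e^\varphi-1)+K(e^{-\varphi}-1)(y)\big\}\Big]<a+\eta.\tag{10}$$
For fixed $\varphi$, the left side is continuous in $(P,F)$. By compactness, a finite list of functions $\varphi$ suffices for all pairs. Let $\varphi_i$ be the first one that works for $(F_i^*,F_i)$. This choice is $\mathcal F_i$-measurable.

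Define
$$A_i=\varphi_i(X_{i+T})-F_i^*K(e^{\varphi_i}-1),\qquad B_i=-\varphi_i(X_{i+T})-K(e^{-\varphi_i}-1)(Y_{i+T}).$$
The measurement cancels in the sum, and (10) becomes
$$g_i(Y_{i+T})\le a+\eta+\frac\lambda2(A_i+B_i).$$
From (2), (1) and $ue^{1-u}\le1$, we obtain
$$\mathbb E[e^{A_i}\mid\mathcal F_i]\le1,\qquad \mathbb E[e^{B_i}\mid\mathcal G_{i+T-1}]\le1.$$

The variable $A_i$ is $\mathcal F_{i+T}$-measurable. So the products of the $e^{A_i}$ along each residue class modulo $T$ form a supermartingale in the forecaster's filtration, sampled along that class. The products of all the $e^{B_i}$ form a supermartingale for $(\mathcal G_{n+T})$.

Apply Ville's inequality to these $T+1$ processes. Outside an event of probability at most $(T+1)e^{-x}$,
$$R_n\le n(a+\eta)+\frac{(T+1)\lambda x}{2}\qquad\text{for all }n.$$
Letting $\eta\downarrow0$ concludes the proof. □

Two-sided estimates use a linear version of this argument.

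**Lemma 1.** *Let $\varphi_i$ be $\mathcal F_i\otimes\mathcal B(\mathcal X)$-measurable functions with $\|g_i-K\varphi_i\|_\infty\le\varepsilon_i$ and $\|\varphi_i\|_\infty\le c_i$, where $c_i$ is $\mathcal F_i$-measurable. If $\kappa>0$ and $\sum_i c_i^2i^{-2\kappa}<\infty$ a.s., then*
$$\Big|R_n+\sum_{i\le n}D(F_i,F_i^*)\Big|\le2\sum_{i\le n}\varepsilon_i+o(n^\kappa)\quad a.s.$$

*Proof.* We have $F_i^*g_i=-D(F_i,F_i^*)$. Up to an error $2\varepsilon_i$, the $i$-th summand on the left is therefore
$$\big[\varphi_i(X_{i+T})-F_i^*K\varphi_i\big]+\big[K\varphi_i(Y_{i+T})-\varphi_i(X_{i+T})\big].$$
As above, the first brackets are martingale differences along each residue class, and the second are martingale differences for $(\mathcal G_{i+T})$. Both are bounded by $2c_i$.

Multiply them by $i^{-\kappa}\mathbf 1\{\sum_{j\le i}c_j^2j^{-2\kappa}\le N\}$. The resulting martingales are bounded in $L^2$, so they converge. Let $N\to\infty$ and apply Kronecker's lemma. □

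**The block construction.** Suppose we are given lengths $m_k$, pairs $(P_k,Q_k)$ and probabilities $p_k$, for $k\ge2$. Cut the positive integers into consecutive intervals $I_k$ of length $m_k$, with last elements $e_k$. Let $Z=(Z_k)$ consist of independent Bernoulli variables with parameters $p_k$.

Take $Y_0,\dots,Y_T$ constant. Given $Z$, let the pairs $(Y_n,X_n)$ be independent, with $X_n$ drawn from $K(Y_n,\cdot)$. For $i\in I_k$, let $Y_{i+T}$ have law $Q_k$ if $Z_k=1$, and law $P_k$ otherwise. Put
$$\mathcal G_n=\sigma(Z,Y_j,X_j;j\le n),\qquad\mathcal F_n=\sigma(X_j;j\le n),\qquad F_i=Q_k\quad(i\in I_k).$$
This is an instance of Model 1. For $i\in I_k$,
$$F_i^*=(1-\pi_i)P_k+\pi_iQ_k,\qquad\pi_i=\mathbb P(Z_k=1\mid\mathcal F_i).\tag{11}$$

**Proof of Theorem 1.** (i) Fix $\varepsilon>0$. On the compact set $\{D\ge\Gamma+\varepsilon\}$, the function $h^2(PK,QK)$ is positive and lower semicontinuous, hence bounded away from zero. So (6) holds with $a=\Gamma+\varepsilon$ and some $\lambda$. Proposition 1 gives $R_n\le n(\Gamma+\varepsilon)+O(1)$ a.s.

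(ii) Let $(P,Q)$ attain $\Gamma$. Use the block construction with this pair in every block, $m_k=k!$ and $p_k=1/k$. Since $PK=QK$, the measurements are independent of $Z$, and $\pi_i=1/k$ on $I_k$. Thus $g_i\to S(P,\cdot)-S(Q,\cdot)$ uniformly.

Given $Z$, the summands of $R_n$ are independent and bounded, so $R_n-\mathbb E[R_n\mid Z]=o(n)$ a.s. By the Borel–Cantelli lemma, $Z_k=1$ infinitely often. Since $m_k/e_k\to1$, we get $R_{e_k}/e_k\to D(P,Q)$ along these indices.

(iii) The subspace $\{K\varphi:\varphi\in C_b(\mathcal X)\}$ of $C(\mathcal Y)$ contains the constants. A signed measure annihilating it is a multiple of some $P-Q$ with $PK=QK$, and so is zero. By the Hahn–Banach theorem, the subspace is dense.

The score differences form a compact subset of $C(\mathcal Y)$. Hence finitely many functions $K\varphi$ approximate all of them within $\varepsilon$. Apply Lemma 1 with $\kappa=1$ and constant $c_i$, then let $\varepsilon\downarrow0$. □

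For Theorem 2, note that (7) gives
$$V(s)\le V(bs)\le bV(s)\qquad(b\ge1).\tag{12}$$
So $V$ is continuous and nondecreasing, and $V(s)/s$ is nonincreasing. Also $V(s)\le s\sup D$. Finally,
$$r_n=\sup_{P,Q}D(P,Q)\min\{n,L_n/h^2(PK,QK)\},$$
so $r_n$ is nondecreasing and $r_n\ge V(n)$.

We prove the lower bound in a form that also covers noncompact spaces.

**Lemma 2.** *Let $K$ be any channel and $S$ a kernel score. Let $\mathcal C\subset\mathcal P(\mathcal Y)$ be convex, with $B=\sup_{P\in\mathcal C}\int\rho(y,y_0)\,dP(y)<\infty$ for some $y_0$. Define $V$ and $r_n$ by (7) and (8), using only pairs in $\mathcal C$. If $V$ is unbounded, there is an instance with deterministic $F_i$ and with $F_i,F_i^*\in\mathcal C$, such that $\limsup R_n/r_n\ge1/40$ a.s.*

*Proof.* We may assume $\Phi(y_0)=0$. Then $\int\|\Phi\|^2dP\le B$ and $D\le4B$ on $\mathcal C$.

*Step 1: choice of the blocks.* Choose $s_k$ with $V(s_k)=9^k$. By (12), $s_{k+1}\ge9s_k$. Choose $P_k,Q_k\in\mathcal C$ such that, with $D_k=D(P_k,Q_k)$ and $h_k=h(P_kK,Q_kK)$,
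$$(1-1/k)\,9^k\le D_k\min\{s_k,h_k^{-2}\}\le9^k.$$
Since $D_k\le4B$, the minimum tends to infinity, and in particular $h_k\to0$. Use the block construction with
$$m_k=\Big\lceil\frac{\log k}{5}\min\{s_k,h_k^{-2}\}\Big\rceil,\qquad a_k=(1-h_k^2)^{m_k},\qquad p_k=\frac{a_k^2}{16}.$$
Then
$$m_kD_k\sim\frac{9^k\log k}{5},\qquad a_k\ge k^{-1/5-o(1)}.\tag{13}$$

*Step 2: infinitely many blocks mislead the ideal forecast.* Reveal the measurements $X_{i+T}$, $i\in I_k$, one at a time. The posterior probability of $\{Z_k=1\}$ is a martingale started at $p_k$. Let $E_k$ be the event that it never exceeds $1/2$. Ville's inequality gives $\mathbb P(E_k^c)\le2p_k$, and hence
$$\mathbb P(E_k^c\mid Z_k=0)\le4p_k=a_k^2/4.$$

The laws of these measurements given $Z_k=0$ and given $Z_k=1$ are product measures with Hellinger affinity $a_k$. For large $k$, the Cauchy–Schwarz inequality on $E_k$ and on its complement yields
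$$a_k\le\sqrt{\mathbb P(E_k\mid Z_k=1)}+a_k/2.$$
Consequently,
$$\mathbb P(E_k\cap\{Z_k=1\})\ge a_k^4/64\ge k^{-4/5-o(1)}.$$
These events are independent, so infinitely many occur a.s. Call the corresponding blocks *successful*.

For $i\in I_k$, the field $\mathcal F_i$ is generated by an initial segment of the block's measurements and by variables independent of the block. Thus $\pi_i\le1/2$ throughout a successful block.

*Step 3: the accumulated loss.* For $i\in I_k$, put $v_k=\mu_{Q_k}-\mu_{P_k}$. By (3) and (11),
$$g_i(y)=(1-\pi_i)^2D_k+2(1-\pi_i)\langle v_k,\Phi(y)-\mu_{Q_k}\rangle.$$
The conditional mean of $g_i(Y_{i+T})$ given $\mathcal G_{i+T-1}$ is $(1-\pi_i)^2D_k$ if $Z_k=1$, and $-(1-\pi_i^2)D_k$ if $Z_k=0$. It is always at least $-D_k$, and it is at least $D_k/4$ in a successful block.

The centered terms are martingale differences with variance at most $4BD_k$. Their sum up to $e_k$ has variance $O(9^k\log k)$. By Chebyshev's inequality and the Borel–Cantelli lemma, this sum is $O(4^k)$ a.s. Along the successful blocks, (13) now gives
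$$R_{e_k}\ge\frac{m_kD_k}{4}-\sum_{j<k}m_jD_j-O(4^k)=\Big(\frac1{40}-o(1)\Big)9^k\log k.$$

Put $N_k=\lfloor s_k\log k\rfloor$. For large $k$, we have $e_k\le k+\frac9{40}s_k\log k\le N_k$. By (12), $9^k\le V(N_k)\le9^k\log k$, so $L_{N_k}\sim\log k$. Using (12) again, $r_{e_k}\le r_{N_k}\sim9^k\log k$. The lemma follows. □

**Proof of Theorem 2.** By (7), condition (6) holds with $a=V(s)/s$ and $\lambda=V(s)$ for every $s>0$. If $V$ is bounded, let $s\to\infty$ and apply Proposition 1 with $a=0$. This proves (i).

For (ii), choose $s_k$ with $V(s_k)=2^k$. Apply Proposition 1 at $s_k$ with $x=2\log k$. By the Borel–Cantelli lemma, a.s., for all large $k$ and all $n$,
$$R_n\le n\frac{V(s_k)}{s_k}+(T+1)2^k\log k.$$
Given $n$, put $s=n/L_n$, which tends to infinity, and choose $k$ with $s_{k-1}<s\le s_k$. The first term is at most $nV(s)/s=r_n$. Moreover $2^k\le2V(s)\le2V(n)$, so $\log k\le L_n+O(1)$. Since $L_n\to\infty$, the second term is at most $(2T+2+o(1))r_n$.

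Part (iii) is Lemma 2 with $\mathcal C=\mathcal P(\mathcal Y)$. □

### 5.2 Proofs for Section 4

Unless stated otherwise, constants may depend on $d,\alpha,\tau$.

**Lemma 3.** *For each $m\ge1$, there are laws $P,Q$ on $[0,1]$ with equal moments up to order $m$ whose Energy Score divergence is at least $c_\alpha m^{-\alpha}$. For any two laws on $[0,1]$ with equal moments up to order $m$, the Gaussian channel satisfies*
$$\|PK-QK\|_1\le\frac{2\tau^{-m}}{\sqrt{m!}}.\tag{14}$$

*Proof.* Equip the circle with its uniform probability measure $\sigma$. Let $f_m$ be the Fejér kernel with Fourier coefficients $(1-|j|/m)_+$. The de la Vallée Poussin kernel $u_m=2f_{2m}-f_m$ has Fourier coefficients $1$ for $|j|\le m$. It satisfies $\sigma|u_m|\le3$ and $|u_m|\le5m$.

Let $\mu$ be the image of $\delta_{\pi/2}-u_m(\theta-\pi/2)\,\sigma(d\theta)$ under $\theta\mapsto(1+\cos\theta)/2$. It annihilates polynomials of degree at most $m$, and $\|\mu\|_1\le4$. Hence $\mu/2=P-Q$ for two laws on $[0,1]$ with the required moments.

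Fix a smooth function $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\chi(0)=1$. Put $w=1/(20m)$ and $f(y)=\chi((y-1/2)/w)$. Since $\sigma\{|\cos\theta|\le2w\}\le2w$, we have $\mu f\ge1-10mw=1/2$. Fourier inversion, the Cauchy–Schwarz inequality and (4) give
$$\frac14\le C\,D(P,Q)\int|\hat f(\xi)|^2|\xi|^{1+\alpha}\,d\xi=C'D(P,Q)\,w^{-\alpha}.$$

For (14), let $\gamma$ be the noise density. The Taylor remainder of order $m$ of $y\mapsto\gamma(\cdot-y)$ has $L^1$ norm at most $\|\gamma^{(m)}\|_1/m!$ for $y\in[0,1]$. The polynomial part integrates to zero against $P-Q$. Finally, $\|\gamma^{(m)}\|_1\le\tau^{-m}\sqrt{m!}$, because the $m$-th Hermite polynomial has second moment $m!$ under the standard Gaussian law. □

**Proof of Theorem 3.** By (8), it suffices to show, as $s\to\infty$, that $V(s)\asymp s(\log\log s/\log s)^\alpha$ in (i) and $V(s)\asymp s^{2/3}$ in (ii). Write $\mu=P-Q$ and $h=h(PK,QK)$.

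*(i), lower bound.* Apply Lemma 3 with $m=\lceil3\log s/\log\log s\rceil$. Place the two laws on an edge of the cube, which changes neither $D$ nor $h$. By (5) and (14), $h^2\le1/s$ for large $s$. Thus $V(s)\ge c\,s\,m^{-\alpha}$.

*(i), upper bound.* Pairs with $h>s^{-1/4}$ contribute at most $C\sqrt s$ to (7). Suppose that $h\le s^{-1/4}$, and set
$$m=\Big\lfloor\frac{\log s}{8\log\log s}\Big\rfloor,\qquad b=\sqrt d,\qquad\Lambda=\frac{m}{4eb}.$$
By (5), $|\hat\mu(\xi)|\le Ch$ for $\|\xi\|\le1$. Fix a unit vector $u$, and let $p$ be the Taylor polynomial of degree $m-1$ of $z\mapsto\hat\mu(zu)$ at zero. For real $z$,
$$|\hat\mu(zu)-p(z)|\le2(b|z|)^m/m!.$$
The extremal property of Chebyshev polynomials gives $|p(z)|\le(2|z|)^m\sup_{[-1,1]}|p|$ for real $|z|\ge1$. Hence, for large $s$ and $\|\xi\|\le\Lambda$,
$$|\hat\mu(\xi)|\le(2\Lambda)^m\Big(Ch+\frac{2b^m}{m!}\Big)+\frac{2(b\Lambda)^m}{m!}\le Cs^{-1/8}+4\cdot2^{-m}=:\varepsilon.$$
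Here we used $m!\ge(m/e)^m$ and $(2\Lambda)^m\le m^m\le s^{1/8}$.

We also have $|\hat\mu(\xi)|\le\min\{2,b\|\xi\|\}$ for all $\xi$. So (4) yields
$$D(P,Q)\le C\int_0^\Lambda\frac{\min\{\varepsilon^2,b^2t^2\}}{t^{1+\alpha}}\,dt+C\Lambda^{-\alpha}\le C(\varepsilon^{2-\alpha}+m^{-\alpha})\le Cm^{-\alpha}.$$

*(ii), lower bound.* Take $P=(\delta_0+\delta_{2w})/2$ and $Q=\delta_w$, so that $D(P,Q)=w/2$. The density ratio $dPK/dQK$ equals $\cosh(w/\tau)$ outside $[0,2w]$, and is $1+O(w)$ inside. Therefore
$$h^2\le\int\Big(\frac{dPK}{dQK}-1\Big)^2dQK\le Cw^3.$$
Choosing $w$ as a small multiple of $s^{-1/3}$ gives $V(s)\ge cs^{2/3}$.

*(ii), upper bound.* We may assume $h>0$, by injectivity. Let $f$ be the density of $PK-QK$, so that $\hat\mu(\xi)=(1+\tau^2\xi^2)\hat f(\xi)$. Both $PK$ and $QK$ have densities bounded by $1/(2\tau)$, which gives $\|f\|_2^2\le4h^2/\tau$. For $|\xi|\le1$, (5) gives $|\hat\mu(\xi)|\le\min\{Ch,|\xi|\}$.

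Split (4) at $|\xi|=1$ and at $|\xi|=\Lambda=h^{-2/3}$. Plancherel's identity on the middle range gives
$$D(P,Q)\le C(h+\Lambda^2h^2+\Lambda^{-1})\le Ch^{2/3}.$$
Since $\min\{s,h^{-2}\}\le s^{2/3}h^{-2/3}$, we obtain $V(s)\le Cs^{2/3}$. □

**Proof of Theorem 4.** (i) The function $g_i$ is $2$-Lipschitz. By Proposition 2 of MDF, $\|g_i\|_\infty\le2W_1(F_i,F_i^*)\le2M_i$.

Fix a real even Schwartz function $\psi$ with integral one and with $\hat\psi$ supported in the unit ball. For $\Lambda\ge1$, put $\psi_\Lambda=\Lambda^d\psi(\Lambda\,\cdot)$ and define $q_\Lambda$ by
$$\hat q_\Lambda(\xi)=\hat\psi(\xi/\Lambda)\,e^{\tau^2\|\xi\|^2/2}.$$
The Cauchy–Schwarz inequality and Plancherel's identity give $\|q\|_1\le C\|\hat q\|_{H^d}$ for Schwartz functions on $\mathbb R^d$. Hence $\|q_\Lambda\|_1\le C\Lambda^{2d}e^{\tau^2\Lambda^2/2}$.

Take $\Lambda_i=\max\{1,\tau^{-1}\sqrt{(\log i)/2}\}$ and $\varphi_i=g_i*q_{\Lambda_i}$. Then $K\varphi_i=g_i*\psi_{\Lambda_i}$, and
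$$\|g_i-K\varphi_i\|_\infty\le\frac{2}{\Lambda_i}\int\|x\|\,|\psi(x)|\,dx,\qquad\|\varphi_i\|_\infty\le CM_i\,i^{1/3}.$$
Summation by parts gives $\sum_iM_i^2i^{-17/15}<\infty$ a.s. So Lemma 1 applies with $\kappa=9/10$. The claim follows from $\sum_{i\le n}\Lambda_i^{-1}\sim\sqrt2\,\tau n/\sqrt{\log n}$.

(ii) It suffices to work on one coordinate axis. Fix a real Schwartz function $u$ with $\int|u|=2$ and with $\hat u$ supported in $\{1\le|\xi|\le2\}$. Its positive and negative parts are probability densities, with divergence $D_0>0$.

Let $P,Q$ be their images under $y\mapsto y/\Lambda$, where $\Lambda=2\sqrt{\log s}/\tau$. For large $s$, both belong to the class $\mathcal C$ of laws with first absolute moment at most one. Moreover $D(P,Q)=D_0/\Lambda$, and
$$h^2(PK,QK)\le C\big\|\hat u(\xi/\Lambda)e^{-\tau^2\xi^2/2}\big\|_{H^1}\le C\Lambda^2s^{-2}\le1/s.$$
For this class, $r_n\ge V(n)\ge D_0\tau n/(2\sqrt{\log n})$ for large $n$. Lemma 2 gives the result with $c=D_0/80$. □

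**Proof of Theorem 5.** Put $n_0=0$. Choose increasing integers $n_k\ge 3$ and put $m_k=\lceil12\log n_k/\log\log n_k\rceil$. We take each $n_k$ so large that
$$n_{k-1}\le\sqrt{n_k},\qquad8^k\le\log n_k,\qquad\eta_{n_k}\le16^{-k},\qquad\frac{2\tau^{-m_k}}{\sqrt{m_k!}}\le n_k^{-5}.$$
Map the pair of Lemma 3 of order $m_k$ affinely into $[2^{-k},2^{1-k}]$, and call the result $(P_k,Q_k)$. The moments still agree, so
$$D_k:=D(P_k,Q_k)\ge c\,2^{-k}/m_k,\qquad\|P_kK-Q_kK\|_1\le n_k^{-5}.$$
For the CRPS we can take $\Phi(y)=\mathbf 1_{[y,1]}\in L^2[0,1]$. The vectors $\mu_{Q_k}-\mu_{P_k}$ then have essentially disjoint supports, so they are orthogonal.

*The signal and the competitor.* Let $(Z^k_n)_{n\in\mathbb Z}$, $k\ge1$, be independent stationary Markov chains on $\{0,1\}$. The $k$-th chain changes state with probability $1/n_k$ at each step. Given all the chains, let the $Y_n$ be independent with laws
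$$\sum_{k\ge1}2^{-k}\big[(1-Z_n^k)P_k+Z_n^kQ_k\big].\tag{15}$$
This signal is a factor of a countable product of independent mixing processes. It is therefore stationary and mixing.

The ideal forecast $F_i^*$ is obtained from (15) by replacing each $Z_n^k$ with $\pi_i^k=\mathbb P(Z^k_{i+T}=1\mid\mathcal F_i)$. For $n_{k-1}<i\le n_k$, define $F_i$ from $F_i^*$ by replacing the single coefficient $\pi_i^k$ with $1$.

*The chains stay hidden.* Fix $i$ and $k$. Modify the conditional law of $X_j$ given the chains, for $i-n_k^2<j\le i$, by substituting $0$ for $Z_j^k$ in (15). This changes the joint law of the chains and the measurements by at most $n_k^{-3}$ in total variation.

Under the modified law, $(X_j)_{j\le i}$ and $Z^k_{i+T}$ are conditionally independent given $(Z_j^k)_{j\le i-n_k^2}$. Hence, under the original law, every $A\in\mathcal F_i$ satisfies
$$\big|\mathbb E[(Z^k_{i+T}-\tfrac12)\mathbf 1_A]\big|\le n_k^{-3}+(1-2/n_k)^{n_k^2}\le2n_k^{-3}.$$
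Taking $A=\{\pi_i^k>3/4\}$ gives $\mathbb P(A)\le8n_k^{-3}$. By the Borel–Cantelli lemma, a.s., $\max_{1\le i\le n_k}\pi_i^k\le3/4$ for all large $k$.

*The accumulated loss.* Let $\mathcal G_n$ be generated by the entire chains and by $(Y_j,X_j)_{j\le n}$. By (3) and orthogonality, for $n_{k-1}<i\le n_k$,
$$\mathbb E[g_i(Y_{i+T})\mid\mathcal G_{i+T-1}]=4^{-k}D_k\big[(Z^k_{i+T}-\pi_i^k)^2-(Z^k_{i+T}-1)^2\big].$$
Since $|g_i|\le1$, the centered terms sum to $o(n^{2/3})$ a.s.

The events $\{Z_j^k=1\text{ for }1\le j\le n_k+T\}$ are independent, and their probabilities tend to $1/(2e)$. So infinitely many occur a.s. For all large such $k$,
$$R_{n_k}\ge\frac{4^{-k}D_k}{16}(n_k-n_{k-1})-n_{k-1}-o(n_k^{2/3})\ge c\,8^{-k}\,n_k\frac{\log\log n_k}{\log n_k}.$$
By Theorem 3(i), $R_{n_k}/(\eta_{n_k}r_{n_k})\ge c\,2^k$ along these indices. □

## References

Algoet, P. H. (1994). The strong law of large numbers for sequential decisions under uncertainty. *IEEE Transactions on Information Theory*, 40:609–633.

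Dedecker, J. and Michel, B. (2013). Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *Journal of Multivariate Analysis*, 122:278–291.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *The Annals of Statistics*, 19:633–667.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *The Annals of Statistics*, 19:1257–1272.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47.

Foster, D. J., Rakhlin, A., Sekhari, A., and Sridharan, K. (2022). On the complexity of adversarial decision making. *Advances in Neural Information Processing Systems*, 35.

Garrabrant, S., Soares, N., and Taylor, J. (2016). Asymptotic convergence in online learning with unbounded delays. arXiv:1604.05280.

Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102:359–378.

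Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *The Annals of Statistics*, 37:2278–2300.

Modeste, T., Dombry, C., and Fougères, A.-L. Modeling and scoring dynamic probabilistic forecasts. Preprint.

Nobel, A. B. (2003). On optimal sequential prediction for general processes. *IEEE Transactions on Information Theory*, 49:83–98.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Transactions of the American Mathematical Society*, 44:522–536.

Székely, G. J. (2003). E-statistics: The energy of statistical samples. Technical report, Bowling Green State University.

van Handel, R. (2009). Observability and nonlinear filtering. *Probability Theory and Related Fields*, 145:35–74.

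van Handel, R. (2014). Ergodicity, decisions, and partial information. In *Séminaire de Probabilités XLVI*. Springer. arXiv:1208.3213.

Weissman, T. and Merhav, N. (2001). Universal prediction of individual binary sequences in the presence of noise. *IEEE Transactions on Information Theory*, 47:2151–2173.

Weissman, T. and Merhav, N. (2004). Universal prediction of random binary sequences in a noisy environment. *The Annals of Applied Probability*, 14:54–89.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics*, 48:1981–2007.
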